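# Higher-Order Rank-Breaking for Nonparametric Random Utility Models on Random Slates

Claude

*Autonomous unpublished manuscript*

## Abstract

Rank-breaking fits a ranking model to the frequencies of short pieces cut from observed rankings. Pairs are enough for Random Utility Models (RUMs) whose noise shapes are known. We ask how long the pieces must be when utilities are independent but have arbitrary, unknown atomless distributions. Each agent ranks $m$ alternatives: $s$ focal ones shared by all agents, and $m-s$ drawn independently from an arbitrary catalog.

For fixed $s$ and $\eta\in(0,1)$ we prove three results. 1) The exact frequencies of sub-rankings of length $(\pi+\eta)m/\ln m$ determine the law of the full ranking up to total variation $\exp(-m^{\Omega(1)})$. 2) If $s\ge1$, length $(1-\eta)m/\ln m$ is not enough: two RUMs can have identical frequencies although one full ranking distinguishes them with probability tending to one. 3) Runs of $O(\log m)$ consecutive alternatives determine the law up to any inverse-polynomial error, provided each run is recorded with its position and the positions of the focal alternatives. The first two results also hold for a fixed set of alternatives made of large i.i.d. classes and a few individuals. All three concern identification. We give no bounds on sample size or running time.

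## 1 Introduction

Consider $n$ agents, each of whom ranks $m$ alternatives by independent random utilities. Azari Soufiani, Parkes and Xia [3] estimate such models by *breaking* each ranking into pairwise comparisons and applying the generalized method of moments (GMM). They study the location family, in which every utility distribution is known up to a shift. There, breaking into all pairs recovers the model, and for symmetric noise no other breaking is consistent in their sense. They list non-location families and attribute-based RUMs [2] as future work.

This paper takes that program to its most general form, where the utility distribution of an alternative is an arbitrary function of its attributes. Pairs no longer suffice. For example, utilities that are symmetric about a common center make every comparison a fair coin, whatever their variances. One must therefore break rankings into longer pieces. We ask how long they must be, and which pieces should be kept.

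**Our Contributions.** We work with slates of $s$ fixed alternatives and $m-s$ alternatives drawn i.i.d. from a catalog. Utilities are independent and atomless. We assume no smoothness, separation or genericity. For fixed $s$ we show the following.

(1) The *full breaking* of order $k$, which keeps every sub-ranking of length $k$, determines the ranking law up to a vanishing error once $k\ge(\pi+\eta)m/\ln m$ (Theorem 1).

(2) For $s\ge1$, it can fail completely when $k\le(1-\eta)m/\ln m$ (Theorem 2). The required order is thus $\Theta(m/\log m)$. This remains true for $1\le s\le m^\beta$ with any $\beta<1$ (Corollary 1).

(3) The *window breaking*, which keeps $k$ consecutive alternatives together with position information, needs only $k=O(\log m)$ (Theorem 3).

So the breaking that [3] singles out for symmetric location families can need pieces almost exponentially longer than those of a breaking that keeps positions. Both positive results follow from one gluing lemma, which reduces the comparison of two ranking laws to the low frequencies of their short blocks.

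Corollary 2 transfers (1) and (2) to the data model of [3], where all agents rank the same alternatives. Its positive part requires most alternatives to lie in large i.i.d. classes. We do not prove it when all the fixed alternatives have different distributions.

**Related Work and Comparisons.** Rank-breaking with GMM was introduced for the Plackett-Luce model in [1]. Khetan and Oh [8, 9] study optimal weights and higher-order breakings for that model, and Han and Xu [6] give asymptotic theory. Zhao and Xia [16] characterize consistent weighted breakings for Plackett-Luce and for a class of symmetric location families. All of these works fix the noise shapes.

With two attributes and $s=0$, our broken frequencies are the subsequence densities of a word limit. The densities of *all* lengths determine the limit [5]. The $k$-deck problem [4, 10] asks which subsequence length determines a finite string. Our unknown is a family of arbitrary distributions, and the target is the law of a longer sample.

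Windows of logarithmic length identify *generic* hidden Markov models [7], whereas Theorem 3 covers every RUM in our setting. Position-indexed substring statistics are also used in trace reconstruction [12]. Extrapolation by a logarithmic factor is known for the unseen-species problem [14], where the target is a single number.

Our proofs borrow three classical ideas: splitting a Markov kernel [13], which we use with signs; the square-wave argument for band-limited functions [11]; and Chebyshev approximation [15].

## 2 Preliminaries

A *catalog* is a standard Borel space $\mathcal X$ of attributes with a probability law $\lambda$. A *slate* consists of *focal* alternatives $a_1,\dots,a_s$ and $N=m-s$ *field* alternatives, whose attributes are drawn i.i.d. from $\lambda$. The *symbol* of a field alternative is its attribute, and the symbol of a focal alternative is its name. We allow $s=0$ and assume $m\ge2$.

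**Random Utility Models.** A RUM $\mathcal M$ measurably assigns an atomless law $\mu_w$ on $\mathbb R$ to each symbol $w$. Given the slate, each alternative draws its utility independently from the law of its symbol. The *ranking* is the word $w_1\cdots w_m$ of symbols, listed from worst to best. We write $P$ for its law, and primes refer to a second RUM $\mathcal M'$ on the same catalog. Total variation distance is denoted by $\mathrm{TV}$.

## 3 Breakings of Higher Order

In [3] a breaking is a graph on the positions. We use $k$-uniform hypergraphs, and call $k$ the *order*. Each edge cuts one *piece* from the ranking.

- **Full breaking $B_F^k$.** Every set of $k$ positions is an edge. The piece is the subword on those positions, and the positions are forgotten.
- **Window breaking $B_W^k$.** The edges are the sets $\{t,\dots,t+k-1\}$. The piece consists of $t$, the subword $w_t\cdots w_{t+k-1}$, and the positions of the $s$ focal alternatives.

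For a breaking $B$, let $B(P)$ be the law of the piece cut by a uniformly random edge.

**Example 1.** *Let $s=0$ and $k=3$. The full breaking of $xyyx$ gives $xyy$, $xyx$, $xyx$, $yyx$. The window breaking gives $(1,xyy)$ and $(2,yyx)$.*

**Definition 1.** *For given $m$ and $s$, a breaking $B$ is* $\varepsilon$-faithful *if there is a finite $L$ such that, for every catalog and every two RUMs on it,*
$$\mathrm{TV}(P,P')\le\varepsilon+L\cdot\mathrm{TV}(B(P),B(P')).$$

In particular, $B(P)=B(P')$ then implies $\mathrm{TV}(P,P')\le\varepsilon$.

**Example 2.** *Independence of the utilities is essential. Let $s=0$ and let attributes be uniform on $[0,1]$. Arrange the sorted attributes by a uniformly random even permutation, or by a uniformly random odd one. The two ranking laws are at distance $1$. Yet they agree on any $m-2$ positions, as one sees by exchanging the other two.*

## 4 A GMM Estimator

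Faithfulness is the property that moment matching needs. For a finite catalog and $n$ independent rankings, consider this estimator.

**Estimator 1.**
1. Break all rankings with $B$, and let $\widehat B$ be the empirical law of the pieces.
2. Return a RUM whose ranking law $\widehat P$ minimizes $\mathrm{TV}(B(\widehat P),\widehat B)$ to within $1/n$.

**Proposition 1.** *If the rankings come from a RUM with law $P$ on a finite catalog and $B$ is $\varepsilon$-faithful, then $\limsup_{n}\mathrm{TV}(\widehat P,P)\le\varepsilon$ almost surely.*

*Proof.* We have $\mathrm{TV}(B(\widehat P),B(P))\le2\,\mathrm{TV}(\widehat B,B(P))+1/n$. This tends to zero by the law of large numbers. □

Our proofs do not give a useful bound on $L$, and we do not claim that step 2 is efficient.

## 5 Which Breakings are Faithful?

It suffices to prove faithfulness for finite catalogs, with $L$ independent of the catalog. Indeed, merging attributes along a finite measurable partition turns a RUM into a RUM and cannot increase $\mathrm{TV}(B(P),B(P'))$. Moreover, $\mathrm{TV}(P,P')$ is the supremum of its values over these partitions.

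From now on $\mathcal X$ is finite. The letter $L$ denotes a finite number that may change between lines but never depends on the catalog or the models.

### 5.1 Four Lemmas

Put $\nu_w=N\lambda(w)\mu_w$ for an attribute $w$, and $\nu_w=\mu_w$ for a focal symbol. The *clock* of the model is
$$T(x)=\sum_{w\in\mathcal X}\nu_w((-\infty,x]).$$
It is continuous and nondecreasing, and it maps $\sum_{w\in\mathcal X}\nu_w$ to Lebesgue measure on $[0,N]$.

Pad each ranking with *sentinels* $w_0$ and $w_{m+1}$, whose measures $\nu$ are unit masses at $-\infty$ and $+\infty$. A *block* is a contiguous subword of a possible padded ranking. For a block $u=u_1\cdots u_\ell$ and real $\xi,\xi'$, define
$$\Phi(u;\xi,\xi')=\int_{x_1<\dots<x_\ell}e^{(1+i\xi)T(x_1)-(1+i\xi')T(x_\ell)}\prod_{t=1}^{\ell}\nu_{u_t}(dx_t).$$
The *local discrepancy* of two RUMs is
$$\Delta(r,\omega)=\max_{\ell\le2r}\ \sup_{|\xi|,|\xi'|\le\omega}\ \sum_{|u|=\ell}\bigl|\Phi(u;\xi,\xi')-\Phi'(u;\xi,\xi')\bigr|.$$

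In clock time, the gaps between successive field utilities behave like exponential variables, with density $\psi(z)=e^{-z}\mathbf 1\{z>0\}$. The first lemma extracts from $\psi$ a small part that has only low frequencies.

**Lemma 1.** *For each $\eta\in(0,1)$ there is $c_\eta>0$ with the following property. For every $\omega\in(0,1]$ there is a real function $h(z)=\int_{-\omega}^{\omega}\hat h(\xi)e^{i\xi z}d\xi$ with $\int|\hat h|\le1$ and*
$$\theta:=\int_{\mathbb R}|\psi-h|\le1-c_\eta e^{-(\pi+\eta)/\omega}.$$

Across a gap weighted by $h$, the two sides of a ranking interact only through low frequencies. This lets us change $\mathcal M'$ into $\mathcal M$ one short stretch at a time.

**Lemma 2 (gluing).** *Let $\omega$ and $\theta$ be as in Lemma 1, and let $r$ be an integer with $s<r\le m/2$. Then*
$$\mathrm{TV}(P,P')\le(2m)^{s+7}\bigl(\theta^{\,r-s-1}+4^r\Delta(r,\omega)\bigr).$$

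The last two lemmas show which frequencies each breaking controls.

**Lemma 3.** *Fix $\eta\in(0,1)$ and $c_0>0$. Let $\omega=c_0/\ln m$ and $r=\lceil m^{1-\eta}\rceil$. If $m$ is large enough and $(1+3\eta)\omega m\le k\le N$, then*
$$\Delta(r,\omega)\le e^{-m/\ln^3m}+L\cdot\mathrm{TV}(B_F^k(P),B_F^k(P')).$$

**Lemma 4.** *If $r$ is an integer with $s<r\le\min(k/8,\,N/10^4)$, then*
$$\Delta(r,1/48)\le7(2m)^{s+2}\,8^{-r}+L\cdot\mathrm{TV}(B_W^k(P),B_W^k(P')).$$

Appendix A proves the four lemmas.

### 5.2 Results for the Full Breaking

**Theorem 1.** *Fix $c>\pi$ and $0<\beta<1-\pi/c$. For all large $m$, all $s\le m^\beta$ and all orders $k\ge cm/\ln m$, the breaking $B_F^k$ is $\exp(-m^\beta)$-faithful.*

*Proof.* Deleting a random symbol from a piece lowers the order by one and cannot increase total variation. So we may take $k=\lceil cm/\ln m\rceil$, which is at most $N$ for large $m$. Choose $\eta>0$ so small that
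$$\beta':=1-\eta-(\pi+\eta)(1+3\eta)/c>\beta.$$
Let $\omega=c/((1+3\eta)\ln m)$ and $r=\lceil m^{1-\eta}\rceil$. For large $m$ we have $r-s-1\ge r/2$, so Lemma 1 gives
$$\theta^{\,r-s-1}\le\exp(-c_\eta m^{\beta'}/2).$$
We also have $4^re^{-m/\ln^3m}\le\exp(-m^{\beta'})$ and $(2m)^{s+7}=\exp(O(m^\beta\ln m))$. Substituting Lemma 3 into Lemma 2 proves the theorem. □

When $s=0$, the law $B_F^k(P)$ is the ranking law on slates of size $k$. Theorem 1 then says that this law determines, up to a vanishing error, the ranking law on slates of size $(1/\pi-o(1))k\ln k$.

**Theorem 2.** *Fix $\eta,\beta\in(0,1)$. Let $1\le s\le m^\beta$ and $1\le k\le(1-\eta)m/\ln m$. On the uniform catalog with $q=\lceil2/\eta\rceil$ attributes, there are two RUMs with $B_F^k(P)=B_F^k(P')$ and $\mathrm{TV}(P,P')=1-o(1)$ as $m\to\infty$.*

*Proof.* The field alternatives form a periodic ruler. An alternative with attribute $w\in\{0,\dots,q-1\}$ draws a period $I$ uniformly from $\{0,\dots,k-1\}$. Its utility is then uniform on the interval $2I+1+[w/q,(w+1)/q]$, which we call cell number $qI+w$.

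The utility of $a_1$ is uniform on $[2Y,2Y+1]$. Here $Y$ is $\mathrm{Binomial}(k,1/2)$, conditioned to be even in $\mathcal M$ and odd in $\mathcal M'$. Thus $a_1$ lies above exactly the cells numbered less than $qY$. For $j\ge2$, the utility of $a_j$ is uniform on $[2k+j,2k+j+1]$.

*The broken laws agree.* Only pieces containing $a_1$ matter. Such a piece has $v\le k-1$ field alternatives. Condition on their attributes and their offsets within periods. The piece is then determined by the weak order of their periods and by which periods are less than $Y$.

Given $Y$, a pattern with $a$ distinct periods below $Y$ and $b$ other distinct periods has probability $\binom Ya\binom{k-Y}{b}k^{-v}$. This is a polynomial in $Y$ of degree at most $k-1$. Every such polynomial $p$ satisfies $\sum_y(-1)^y\binom kyp(y)=0$, so it has the same mean in both models.

*One ranking reveals $Y$.* Suppose every $q-1$ consecutive cells contain a field alternative. Then the lowest field alternative has cell number equal to its attribute. Successive cell numbers differ by at most $q-1$, and the attributes give their residues modulo $q$. So the ranking determines all cell numbers.

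If $a_1$ lies between successive field alternatives in cells $j$ and $j'$, then $j<qY\le j'\le j+q-1$, which determines $Y$. If $a_1$ is below all field alternatives then $Y=0$, and if it is above them all then $Y=k$.

The supposition fails with probability at most
$$qk\exp\Bigl(-\frac{(q-1)N}{qk}\Bigr)\le qm\exp\Bigl(-\frac{1-\eta/2}{1-\eta}\cdot\frac Nm\ln m\Bigr)=o(1).$$
Hence the parity of the decoded $Y$ distinguishes the models. □

Together, the two theorems locate the threshold.

**Corollary 1.** *Fix $\varepsilon\in(0,1)$, and let $k^*$ be the least order at which the full breaking is $\varepsilon$-faithful. For fixed $s\ge1$,*
$$(1-o(1))\frac m{\ln m}\le k^*\le(\pi+o(1))\frac m{\ln m}.$$
*For fixed $\beta\in(0,1)$ and $1\le s\le m^\beta$, we have $k^*=\Theta(m/\log m)$.*

Next suppose that all agents rank the same $m$ named alternatives, with independent atomless utilities.

**Corollary 2.** *(a) Let $c,\beta,k$ be as in Theorem 1, and let $m$ be large. Suppose all but at most $m^\beta$ alternatives are partitioned into classes of size at least $k$. Consider two RUMs, each with i.i.d. utilities within every class. If they give the same ranking law on every $k$ alternatives, then their full ranking laws are within total variation $\exp(-m^\beta)$.*

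*(b) Fix $\eta\in(0,1)$ and let $k\le(1-\eta)m/\ln m$. Take one individual alternative, and split the rest as evenly as possible into $q=\lceil2/\eta\rceil$ i.i.d. classes. Two RUMs of this form can agree on every $k$ alternatives while their full ranking laws are at distance $1-o(1)$.*

*Proof.* (a) There are $t\le m/k\le\ln m$ classes. Treat them as attributes, with $\lambda$ proportional to class size, and treat the other alternatives as focal. Since each class has at least $k$ members, the two slate models have equal full breakings of order $k$. Apply Theorem 1 with some $\beta'\in(\beta,1-\pi/c)$.

The actual class sizes are the most likely outcome of the slate's multinomial counts, so they occur with probability at least $(m+1)^{-t}$. Conditioning on them gives the ranking of the fixed alternatives with names erased within classes. In both models, those names are uniformly random given the word. The distance is therefore at most $(m+1)^t\exp(-m^{\beta'})\le\exp(-m^\beta)$.

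(b) Use the utilities of Theorem 2. The equality there was proved conditionally on the attributes. A given run of $q-1$ cells is now empty with probability at most $(1-1/k)^{(q-1)\lfloor N/q\rfloor}$, so the decoding still succeeds with probability $1-o(1)$. □

### 5.3 Results for the Window Breaking

**Theorem 3.** *There is an absolute constant $C$ such that, for all $m$, $s$ and $k\le m$, the breaking $B_W^k$ is $\varepsilon$-faithful with $\varepsilon=m^{C(s+1)}e^{-k/C}$.*

*Proof.* Let $r=\lfloor\min(k/8,N/10^4)\rfloor$. If $r\le s$, then $k=O(s+1)$. In that case $\varepsilon\ge1$ for large $C$, and there is nothing to prove.

Otherwise $N\ge m/2$, and so $r\ge k/(4\cdot10^4)$. Lemma 1 with $\omega=1/48$ and $\eta=1/2$ gives an absolute constant $\theta<1$. By Lemmas 2 and 4, the breaking is faithful with error
$$(2m)^{s+7}\bigl(\theta^{\,r-s-1}+7(2m)^{s+2}2^{-r}\bigr).$$
This is at most $\varepsilon$ for large $C$. □

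**Remark:** Fix $s$ and the number of attributes. The window breaking of order $O(\log m)$ has only polynomially many moments, and they determine the ranking law of every RUM to inverse-polynomial accuracy. We have not optimized $C$, and the value given by the proof is very large.

## 6 Future Work

Three questions remain open here. The first is whether Corollary 2(a) holds without classes. The second is whether $\log m$ is the least order for windows, for which we give no lower bound. The third is the exact constant in Corollary 1, together with the threshold for $s=0$, which Theorem 2 does not cover.

## A Proofs

### Proof of Lemma 1

Let
$$b(z)=\frac12\int_{-1}^1\cos(\pi t/2)\,e^{itz}\,dt=\frac{(\pi/2)\cos z}{(\pi/2)^2-z^2}.$$
This function is integrable, satisfies $|b|\le2/\pi$, and is positive on $(-3\pi/2,3\pi/2)$.

The Fourier series of $\operatorname{sgn}\cos z$ has uniformly bounded partial sums and only odd integer frequencies. The Fourier transform of $b$ vanishes at those frequencies, so $\int b(z)\operatorname{sgn}(\cos z)\,dz=0$. The integrand equals $|b|$ on $(-\pi/2,\pi/2)$ and $-|b|$ outside. Hence exactly half of the mass of $|b|$ lies in that interval. With $I=[-(\pi+\eta)/2,(\pi+\eta)/2]$, it follows that
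$$c_\eta:=\int_Ib-\int_{\mathbb R\setminus I}|b|>0.$$

Put $g=(\pi+\eta)/\omega$ and $h(z)=e^{-g}b(\omega(z-g/2))$. Then $h$ has the required form, with $\int|\hat h|=2e^{-g}/\pi$. On $[0,g]$ we have $0\le h\le\psi$, and elsewhere $|\psi-h|\le\psi+|h|$. Therefore $\theta\le1-c_\eta e^{-g}/\omega\le1-c_\eta e^{-g}$. □

### Proof of Lemma 2

Write $\Delta=\Delta(r,\omega)$, and define the kernels
$$E(x,y)=\mathbf 1\{x<y\}e^{T(x)-T(y)},\qquad H(x,y)=h(T(y)-T(x)),\qquad R=E-H.$$
The kernel $H$ depends only on two clock values. It therefore makes sense even when $x$ and $y$ belong to different models, each read on its own clock.

For $0\le t\le m$, *link* $t$ joins positions $t$ and $t+1$. A *chain* assigns one of the two models to every position and a kernel $K_t\in\{E,H,R\}$ to every link. Only $H$ may join different models. The value of the chain at a padded ranking $w$ is
$$\int\prod_{t=0}^mK_t(x_t,x_{t+1})\prod_{t=0}^{m+1}\nu_{w_t}(dx_t),$$
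where each position uses the measure and clock of its model. Let $\|\cdot\|$ be the sum of absolute values over all rankings.

If all links are $E$, the exponentials multiply to $e^{-N}$. Such a chain in $\mathcal M$ therefore has value $P(w)/Z$, where $Z=N!\,e^N/N^N\le e\sqrt N\le2m$. The same holds in $\mathcal M'$.

**Step 1: the norm of a chain.** Fix the focal positions, in one of at most $m^s$ ways. Sum over attributes and integrate, from right to left.

A link into a field position contributes at most $1$ for $E$, at most $\theta$ for $R$, and at most $\int|h|\le2$ for $H$. For $R$, we use that $E(x,y)=\psi(T(y)-T(x))$ unless $T(y)=T(x)$, which is a null set of $y$ for the field measure. Each of the $s+1$ other links contributes at most $2$, since $|E|,|H|\le1$. So a chain with $a$ links $R$ and $p$ links $H$ has norm at most
$$(2m)^{s+1}\,2^p\,\theta^{\max(a-s-1,\,0)}.\tag{1}$$

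**Step 2: changing the model of one block.** Take at most $2r$ consecutive positions joined by links $E$ and bounded on each side by a link $H$. Let $u$ be their word, and let $\alpha,\alpha'$ be the clock values of the left and right neighbors. Integrating over these positions, with the two bounding links included, gives
$$\iint\hat h(\xi)\hat h(\xi')\,e^{-i\xi\alpha+i\xi'\alpha'}\,\Phi(u;\xi,\xi')\,d\xi\,d\xi'.$$
If the block ends at a sentinel instead of a link $H$, omit the corresponding integral and set its frequency to zero.

Changing the model of the block changes this quantity by at most some $\delta_u$, independent of $\alpha$ and $\alpha'$, with $\sum_u\delta_u\le\Delta$. The position after the block has total mass at most $m$, and all other links are bounded as in Step 1. So if the chain has $p$ links $H$, the change has norm at most
$$m(2m)^{s+1}\,2^p\,\Delta.\tag{2}$$

**Step 3: hybrids.** Divide the links, from the left, into $J=\lfloor(m+1)/r\rfloor$ *zones* of $r$ links each. Fewer than $r$ links are left over. Write a sequence of kernels along a zone as a string. Within one model, telescoping gives
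$$E^r=\sum_{a=0}^{r-1}R^aHE^{r-1-a}+R^r.\tag{3}$$

For $1\le j\le J$, let $Q_j$ be the sum over $a<r$ of the following chains. Zone $j$ carries $R^aHE^{r-1-a}$, and all other links are $E$. Positions left of the link $H$ use $\mathcal M$, and positions right of it use $\mathcal M'$. Also put $Q_0=P'/Z$ and $Q_{J+1}=P/Z$.

Let $1\le j<J$. In $Q_j$, zone $j+1$ lies entirely in $\mathcal M'$, so we expand it by (3). In $Q_{j+1}$, zone $j$ lies entirely in $\mathcal M$, and we expand it too. By (1), the terms containing $R^r$ have total norm at most
$$4r(2m)^{s+1}\theta^{\,r-s-1}.$$

The other terms form $r^2$ matching pairs. Each chain in a pair has exactly two links $H$. The two chains differ only in the model of the positions between these links, and there are fewer than $2r$ such positions.

Substitute $R=E-H$ in this middle stretch only. This produces at most $2^{r-1}$ signed terms. Each has at most $r+1$ links $H$, and its middle stretch consists of at most $r$ blocks as in Step 2. Change their models one at a time and apply (2). We obtain
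$$\|Q_j-Q_{j+1}\|\le(2m)^{s+1}\bigl(4r\,\theta^{\,r-s-1}+r^3m\,4^r\Delta\bigr)\le(2m)^{s+5}\bigl(\theta^{\,r-s-1}+4^r\Delta\bigr).$$

The same bound holds at the two ends. For $j=0$, expand zone $1$ in $Q_0$ and change the stretch from the left sentinel to the link $H$. For $j=J$, expand zone $J$ in $Q_{J+1}$ and change the stretch from the link $H$ to the right sentinel. Both stretches have fewer than $2r$ positions.

Summing over the $J+1\le2m$ steps and multiplying by $Z\le2m$ proves the lemma. □

### Notation for Lemmas 3 and 4

For a block with utilities $x_1<\dots<x_\ell$, put
$$x=T(x_1)/N,\qquad y=T(x_\ell)/N,\qquad d=y-x.$$
An independent field alternative falls below, inside and above the span of the block with probabilities $x$, $d$ and $1-y$. For a function $G(x,d)$, write
$$\langle G\rangle_u=\int_{x_1<\dots<x_\ell}G(x,d)\prod_t\nu_{u_t}(dx_t).$$
Then $\Phi(u;\xi,\xi')=\langle W\rangle_u$, where
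$$W=e^{i\tau x}\,e^{-(1+i\xi')Nd},\qquad\tau=(\xi-\xi')N.$$

Let $\delta$ be the total variation distance between the two broken laws. Call $G$ *visible* if $\sum_{|u|=\ell}|\langle G\rangle_u-\langle G\rangle'_u|\le L\delta$ for every $\ell\le2r$.

To check visibility, it suffices to sum over blocks with a fixed set of non-field symbols and a fixed number $\ell_0$ of field symbols. The number of these groups is bounded in terms of $m$. We may also give the field alternatives names, since names are uniformly random given the word.

### Proof of Lemma 3

**Visible functions.** We claim that $x^ad^b$ is visible whenever $a+b\le k-2r$.

Let $A$ be the set of focal alternatives in the block. A piece has focal set exactly $A$ with probability $\binom N{k-|A|}/\binom mk\ge2^{-m}$, the same in both models. So the two ranking laws of $A$ together with $k-|A|$ field alternatives are within $2^m\delta$.

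Now $N^{-\ell_0}\langle x^ad^b\rangle_u$ is the probability of the following event in that ranking:

- The first $\ell_0$ field alternatives, in name order, spell $u$ together with the non-field symbols of $u$.
- The next $a$ field alternatives lie below the span of these.
- The next $b$ field alternatives lie inside that span.

Within a group these events are disjoint as $u$ varies. This proves the claim.

**Approximation.** We use Bernstein's theorem [15, Theorem 8.2]. Suppose a function is analytic and bounded by $S$ inside the ellipse $t=\cosh\rho\cos\varphi+i\sinh\rho\sin\varphi$. Then a polynomial of degree at most $D$ approximates it on $[-1,1]$ within $2Se^{-\rho D}/(e^\rho-1)$.

For the first factor of $W$, put $x=(1+t)/2$. Since $|\tau|\le2\omega m$, we may take $S=\exp(\omega m\sinh\rho)$. Fix $\rho>0$ with $\sinh\rho\le(1+\eta/2)\rho$. Degree $D_1=\lceil(1+\eta)\omega m\rceil$ then gives error at most $(2/\rho)e^{-\eta\rho\omega m/2}$.

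For the second factor, put $d=(1-t)/2$. If $\rho\le1$ and $|\xi'|\le1$, then on the ellipse
$$\operatorname{Re}[-(1+i\xi')d]\le\tfrac12\Bigl(\sqrt{\cosh^2\rho+\sinh^2\rho}-1\Bigr)\le\tfrac12\sinh^2\rho\le\rho^2.$$
So we may take $S=e^{m\rho^2}$. Degree $D_2=\lceil\eta\omega m\rceil$ with $\rho=D_2/(2m)$ gives error at most $4m\,e^{-D_2^2/(4m)}$.

Both factors have modulus at most one for $x,d\in[0,1]$. The product $G$ of the two polynomials therefore satisfies $|W-G|\le\exp(-\Omega(m/\ln^2m))$. Its degree is $D_1+D_2\le k-2r$ for large $m$. Since the two polynomials have bounded degree and are bounded on $[0,1]$, their coefficients are bounded uniformly in $\xi$ and $\xi'$. So $G$ is visible with a uniform $L$.

Finally, $\sum_{|u|=\ell}\langle1\rangle_u\le(m+2)^{2r}=\exp(O(m^{1-\eta}\ln m))$ in each model. Replacing $W$ by $G$ in both models thus costs at most $e^{-m/\ln^3m}$ for large $m$. □

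### Proof of Lemma 4

Put $M=N-7r$ and $D=5r$. Then $M\ge15N/16$ and $D\le N/2000$.

**Visible functions.** We claim that $G=x^a(1-y)^{M-a}d^j$ is visible for $0\le a\le M$ and $0\le j\le D$.

Since $\ell_0+M+j\le N$, the number $N^{-\ell_0}\langle G\rangle_u$ is the probability of the following event in the full ranking:

- The first $\ell_0$ field alternatives spell $u$ with its non-field symbols, as before.
- The next $a$ lie below their span, the next $M-a$ lie above it, and the next $j$ lie inside it.

On this event the span contains at most $7r+s\le k$ alternatives.

Split the event according to the position where the span starts. That position specifies a window containing all non-sentinel positions of the span. No condition is imposed on attributes outside the span. So the conditional probability of each part, given the word, depends only on that window and on the focal positions.

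The two laws of the piece cut by any fixed window are within $m\delta$. Within a group the events are disjoint as $u$ varies. Summing over the at most $m+2$ starting positions proves the claim.

Let $\zeta=x/(1-d)\in[0,1]$, with $\zeta=0$ if $d=1$. For $p\le M$,
$$(1-d)^M\zeta^p=x^p\bigl(x+(1-y)\bigr)^{M-p}.$$
Hence $(1-d)^M\zeta^pd^j$ is visible for all $p\le M$ and $j\le D$.

**Approximation.** For $d<1$ we have $W=e^{i\tau\zeta}(1-d)^MV(d)$, where
$$V(z)=\exp\bigl(-i\tau\zeta z-(1+i\xi')Nz\bigr)(1-z)^{-M}.$$
Its logarithm is
$$\log V(z)=-7rz-i(\tau\zeta+\xi'N)z+M\sum_{j\ge2}z^j/j.$$
For complex $|z|\le1/16$ and $|\xi|,|\xi'|\le1/48$, each of these three terms has modulus at most $N|z|/16$. So $|V(z)|\le e^{3N|z|/16}$ there.

Let $V_D$ be the Taylor polynomial of $V$ of degree $D$. Its coefficients are polynomials in $\zeta$ of degree at most $D$. We use $(1-d)^M\le e^{-15Nd/16}$ in two cases.

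- **Case 1: $d\le1/32$.** Cauchy's estimate on $|z|=2d$ gives $|V(d)-V_D(d)|\le2^{-D}e^{3Nd/8}$.
- **Case 2: $d>1/32$.** Cauchy's estimate on $|z|=1/16$ gives $|V_D(d)|\le2\cdot16^De^{3N/256}$. Since $32^D\le e^{N/512}$, we get
$$(1-d)^M|V_D(d)|\le2\cdot16^De^{-N/512}e^{-Nd/2}\le2\cdot2^{-D}e^{-Nd/2}.$$
Also $(1-d)^M|V(d)|=e^{-Nd}\le2^{-D}e^{-Nd/2}$.

In both cases,
$$(1-d)^M|V(d)-V_D(d)|\le3\cdot2^{-D}e^{-Nd/2}.$$

Next let $F(\zeta)$ be the Taylor polynomial of $e^{i\tau\zeta}$ of degree $\lfloor N/2\rfloor$. Since $|\tau|\le N/24$, its error on $[0,1]$ is at most $(e/12)^{N/2}\le2^{-N}$. So $G^*=(1-d)^MF(\zeta)V_D(d)$ satisfies
$$|W-G^*|\le7\cdot2^{-D}e^{-Nd/2}.$$
This also holds at $d=1$, where $G^*=0$.

The product $FV_D$ has degree at most $N/2+D\le M$ in $\zeta$ and at most $D$ in $d$. Its coefficients are polynomials in $\xi$ and $\xi'$. So $G^*$ is visible with a uniform $L$.

It remains to sum the error over blocks. There are at most $3(2m)^s$ ways to place focal symbols and a sentinel in a block. The first position has total mass at most $m$. Under the weight $e^{-Nd/2}$, each later field position contributes at most $\int_0^\infty e^{-z/2}dz=2$, and each other position contributes at most $1$. In the two models together,
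$$\sum_{|u|=\ell}\Bigl(\langle e^{-Nd/2}\rangle_u+\langle e^{-Nd/2}\rangle'_u\Bigr)\le6m(2m)^s4^r\le(2m)^{s+2}4^r.$$
Multiplying by $7\cdot2^{-5r}$ gives the stated bound. □
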